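\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Heat}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ew}{E_{\mathrm w}}
\newcommand{\Es}{E_{\mathrm s}}
\newcommand{\Bw}{\mathcal{B}^{\mathrm w}}
\newcommand{\Bs}{\mathcal{B}^{\mathrm s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\clip}{clip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A square-root barrier for integral certificates\\
of parabolic obstacle problems}
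\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guaranteed error bounds for neural approximations of parabolic obstacle problems
are computed from a few integrals. We determine how sharp any such bound can be
for the heat operator on a cube, with zero obstacle and zero initial and boundary
data. A certificate may evaluate $m$ continuous nonlinear integrals of the load
and of a state--flux--multiplier triple, use $m$ continuously selected auxiliary
parameters, and combine these numbers arbitrarily. It must be valid for all
smooth admissible triples and all smooth loads bounded by one. If the true error
in the state--flux weak norm is at most $\eps$, the best worst-case bound in $d$
space dimensions is of order $\eps+\min\{\eps^{1/2},m^{-1/(d+2)}\}$. Thus the
square root cannot be improved until $m$ moments of the load determine the
solution itself to that accuracy. If the error is at most $\eps$ in the stronger
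norm of $H^1\times H(\dv)\times L^2$, the optimal order is
$\eps+\eps^{1/2}m^{-1/(2d+2)}$. For loads with bounded derivatives up to an even
parabolic order $k$, a bound of order $\eps$ at weak-norm error $\eps$ requires
$m$ of order $\eps^{-(d+2)/(k+1)}$, and this suffices. Without the obstacle, one
least-squares functional is enough. For merely bounded loads, no certificate of
finite size gives a uniformly small bound for the $L^1$ error of the multiplier.
\end{abstract}

\section{Introduction}\label{sec:intro}

A neural surrogate satisfies no Galerkin equations, so a bound on its error has
to hold for an arbitrary approximation. For the heat equation, the first-order
least-squares functional is such a bound, and it is equivalent to the error
\cite{FK,GS}. For parabolic obstacle problems, Damircheli \cite{Dam} bounds the
error of a state--flux--multiplier triple by three squared residuals and a
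complementarity integral. That paper proves reliability and qualitative
consistency. Among its limitations it lists the absence of an efficiency bound
and of a bound for the multiplier.

We show that both limitations are shared by every certificate computed from a
fixed number of integrals, and we quantify what additional integrals can achieve.
The argument follows the chain
\[
\begin{gathered}
\text{integrals add over disjoint sets}\Longrightarrow
\text{two accurate instances can be spliced unnoticed}\\
\Longrightarrow\text{a valid bound must cover the error of the splice}.
\end{gathered}
\]

\paragraph{Main result.} We consider the heat operator on $(0,1)^{1+d}$ with zero
obstacle and zero initial and boundary data. A certificate of size $m$ selects $m$
real parameters, evaluates $m$ local functionals of the load and the triple, and
returns any function of these numbers (Definition~\ref{def:cert}). The selection
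and the functionals are continuous. Let $\Bw_0(m,\eps)$ be the smallest bound that
a certificate valid for all loads $|f|\le1$ can guarantee to return whenever the
error in the weak norm of \cite{CDFFK,Dam} is at most $\eps\le1$.
Theorem~\ref{thm:main} gives
\[
\Bw_0(m,\eps)\asymp\eps+\min\bigl\{\eps^{1/2},\,m^{-1/(d+2)}\bigr\}.
\]
In particular, $\eps^{-(d+2)/2}$ integrals are no better than one, up to a
constant. The square root persists if the triple is accurate in the strong norm of
the consistency lemma of \cite{Dam}. The optimal bound is then of order
$\eps+\eps^{1/2}m^{-1/(2d+2)}$.

\paragraph{Smooth loads.} No fixed degree of smoothness restores efficiency. If
the derivatives of the load are bounded up to an even parabolic order $k$, a bound
of order $\eps$ at weak-norm error $\eps$ needs $m\asymp\eps^{-(d+2)/(k+1)}$
(Theorem~\ref{thm:smooth}). That many moments of the load already determine the
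solution to accuracy $\eps$, without any use of the surrogate.

\paragraph{Attainability.} Three explicit certificates match these lower bounds:
an exact-penalty majorant, a comparison with the solution for a projected load,
and a majorant with a corrector obtained by convex minimization. The direct
certificate of \cite{Dam} has the optimal order $\eps^{1/2}$ on feasible states.
On infeasible states its projection step can keep it of order one as $\eps\to0$
(Proposition~\ref{prop:direct}), and the penalty majorant removes this defect.

\paragraph{Relation to prior work.} Reliable bounds for arbitrary approximations
of obstacle problems are given in \cite{AR,Fuehrer,CDFFK,Dam}. The error
identities of \cite{RV,AKK} are exact, but their error measures contain
complementarity terms in addition to squared norms. Such terms can be linear in
the error, as is familiar from Falk's a priori estimate \cite{Falk}. Our question
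is whether another functional could avoid them. For classes of linear and
differentiable nonlinear equations, losses equivalent to the squared error are
available, and are called variationally correct \cite{CDG}.
Theorem~\ref{thm:smooth} excludes such a loss of fixed size for the weak norm of
the obstacle problem. It does not conflict with efficient finite element
estimators such as \cite{Veeser}, which use the discrete equations, grow with the
mesh and contain oscillation terms.

The closest impossibility results that we know concern linear elliptic equations.
Kreuzer and Veeser \cite[Lemma~2]{KV} show that finitely many linear evaluations
of an unrestricted load cannot bound the residual. Li \cite{Li} uses two locally
indistinguishable instances to exclude contrast-robust local estimators for
interface problems. Here the load is bounded, the integrals are nonlinear, they
may be combined globally, and the dependence on their number is determined. The
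splicing step is the fooling-set argument of communication complexity \cite{Yao},
which has real-valued versions in \cite{MR,Abelson}. The Borsuk--Ulam theorem is
used as in the theory of continuous widths \cite{DHM}. The contribution lies in
the two families of obstacle problems to which these tools apply, and in the
matching certificates.

\paragraph{Outline.} Section~\ref{sec:model} defines certificates and states the
theorems. Section~\ref{sec:lower} proves the lower bounds and
Section~\ref{sec:upper} the upper bounds. Section~\ref{sec:conclusions} discusses
their scope.

\section{The obstacle problem and certificates of finite size}\label{sec:model}

\subsection{The problem and its stability}
Let $d\ge1$, $\Omega=(0,1)^d$, $Q=(0,1)\times\Omega$ and
$\Heat=\partial_t-\Delta$. The operators $\nabla$, $\dv$ and $\Delta$ act in
space. We write $\norm{\cdot}$ and $(\cdot,\cdot)$ for the norm and inner product
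of $L^2(Q)$, or of $L^2(\Omega)$ for time traces. Put $s^\pm=\max\{\pm s,0\}$ and
$\clip s=\max\{-1,\min\{s,1\}\}$. The space $V=L^2((0,1);H^1_0(\Omega))$ carries
the norm $\norm{\nabla\cdot}$. Constants $c,C>0$, including those implicit in
$\asymp$, depend only on $d$ and on the index $k$ below.

For a load $f\in L^\infty(Q)$ there is exactly one pair $u\in V\cap H^1(Q)$,
$\lambda\in L^2(Q)$ with
\begin{equation}\label{eq:model}
\Heat u=f+\lambda,\qquad u\ge0,\qquad\lambda\ge0,\qquad\lambda u=0,\qquad u(0)=0,
\end{equation}
and it satisfies the Lewy--Stampacchia inequality $\lambda\le f^-$ \cite{CT}. The
flux is $\sigma=-\nabla u$. We also use the standard fact that a function
$z\in V\cap H^1(Q)$ with $z(0)=0$ and $\Heat z\in L^2(Q)$ lies in
$L^2((0,1);H^2(\Omega))$, with
\begin{equation}\label{eq:maxreg}
\norm{z}_{H^1(Q)}+\norm{\Delta z}\le C\norm{\Heat z}.
\end{equation}
The next lemma collects three classical stability properties.

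\begin{lemma}[stability]\label{lem:stab}
Let $(u,\lambda)$ and $(\tilde u,\tilde\lambda)$ solve \eqref{eq:model} for
bounded loads $f$ and $\tilde f$, and let $z=u-\tilde u$.
\begin{enumerate}
\item[(a)] $\frac12\norm{z(1)}^2+\norm{\nabla z}^2\le(f-\tilde f,z)$. In
particular, $\norm{z(1)}+\norm{\nabla z}\le C\norm{f-\tilde f}_{V^*}$.
\item[(b)] If $y\in H^1(Q)$, $\Delta y\in L^2(Q)$, $y\ge0$ and $\Heat y\ge f$,
then $u\le y$.
\item[(c)] $\norm{\lambda-\tilde\lambda}_{L^1(Q)}\le\norm{f-\tilde f}_{L^1(Q)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\Heat z=f-\tilde f+\lambda-\tilde\lambda$ and
$(\lambda-\tilde\lambda)z\le0$. Testing with $z$ gives (a). For (b), test
$\Heat(u-y)\le\lambda$ with $(u-y)^+\in V$, which vanishes at $t=0$ and wherever
$\lambda>0$. For (c), use $(\Heat z,\clip(z/\theta))\ge0$ and let
$\theta\downarrow0$. This gives
$\int_{\{z\ne0\}}|\lambda-\tilde\lambda|\le\int_{\{z\ne0\}}|f-\tilde f|$. Almost
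everywhere on $\{z=0\}$ we have $\Heat z=0$, so the two integrands agree there.
\end{proof}

\subsection{Instances and errors}
\begin{definition}[instance]
Let $k\in\{0,2,4,\dots\}$. The class $\X_k$ consists of all
$X=(f,v,\tau,\mu)\in C^\infty(\overline Q)^{1+1+d+1}$ such that $v=0$ on
$(0,1)\times\partial\Omega$, $\mu\ge0$, and
\[
|\partial_t^j\partial_x^\alpha f|\le1\qquad\text{whenever }2j+|\alpha|\le k.
\]
It carries the topology of $C^\infty(\overline Q)$. An instance is
\emph{feasible} if $v\ge0$.
\end{definition}

The triple $(v,\tau,\mu)$ approximates $(u,\sigma,\lambda)$. The neural triples of
\cite{Dam}, with the polynomial boundary mask, are of this form. Put
\[
e=u-v,\qquad e_\sigma=\sigma-\tau,\qquad
R=f-\partial_tv-\dv\tau+\mu,\qquad S=\tau+\nabla v .
\]
Then
\begin{equation}\label{eq:graph}
\partial_te+\dv e_\sigma=\lambda-\mu+R,\qquad e_\sigma+\nabla e=-S .
\end{equation}
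Testing the first equation with $e$ and squaring the second gives, as in
\cite{Dam},
\begin{equation}\label{eq:identity}
\norm{e_\sigma}^2+\norm{\nabla e}^2+\norm{e(1)}^2
=\norm{S}^2+\norm{e(0)}^2+2(R,e)+2(\lambda-\mu,e).
\end{equation}
We use the two error norms that occur in \cite{Dam}. The weak one is the norm of
its reliability estimate, and the strong one is that of its consistency lemma:
\begin{align*}
\Ew(X)^2&=\norm{\nabla e}^2+\norm{e(0)}^2+\norm{e(1)}^2+\norm{e_\sigma}^2+\norm{R}^2,\\
\Es(X)&=\norm{e}_{H^1(Q)}+\norm{e_\sigma}+\norm{\dv e_\sigma}+\norm{\lambda-\mu}.
\end{align*}
By \eqref{eq:graph}, $\Ew\le C\Es$, and the least-squares functional
\[
\mathcal L(X)=\norm{R}^2+\norm{S}^2+\norm{v(0)}^2
\]
satisfies $\mathcal L\le C\Ew^2$. For the unconstrained heat equation, where
$\lambda=\mu=0$, \eqref{eq:identity} gives $\mathcal L\asymp\Ew^2$.

\subsection{Certificates and the main theorems}
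A functional $I:\X_k\to\R$ is \emph{local} if
\begin{equation}\label{eq:local}
I(X+Y+Z)+I(X)=I(X+Y)+I(X+Z)
\end{equation}
whenever the four arguments lie in $\X_k$ and $Y$ and $Z$ have disjoint supports.
Consider a density that is an arbitrary function of $(t,x)$ and of the derivatives
of $X$ at $(t,x)$. It satisfies \eqref{eq:local} pointwise, so its integral against
any fixed measure is local. This covers integrals over $Q$, over cells and over
time slices, as well as collocation sums.

\begin{definition}[certificate of size $m$]\label{def:cert}
Let $\err:\X_k\to[0,\infty)$ be the quantity to be bounded. A certificate of size
$m$ consists of
\begin{enumerate}
\item[(C1)] a continuous selector $\mathsf p:\X_k\to\R^m$;
\item[(C2)] a continuous map $I:\R^m\times\X_k\to\R^m$ whose components are local
in $X$ for each fixed parameter $p$;
\item[(C3)] an arbitrary function $F:\R^{2m}\to[0,\infty]$ such that
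\begin{equation}\label{eq:valid}
\err(X)\le F\bigl(p,I(p,X)\bigr)\qquad\text{for all }p\in\R^m,\ X\in\X_k .
\end{equation}
\end{enumerate}
It returns the bound $\eta(X)=F(\mathsf p(X),I(\mathsf p(X),X))$.
\end{definition}

Condition \eqref{eq:valid} expresses the separation of training from
certification. The parameters may describe an auxiliary flux, a corrector or a set
of weights. They may be selected at any cost, even from the exact solution, but
the validity of the bound must not depend on their being selected well. The
definition also includes sequential schemes, in which each functional depends
continuously on the earlier values: let $p$ list these values, and put $F=\infty$
unless $I(p,X)=p$.

Unless stated otherwise, $\err$ is any one of $\norm{e_\sigma}$, $\norm{\nabla e}$
and $\Ew$. Define
\[
\Bw_k(m,\eps)=\inf_\eta\ \sup\{\eta(X):X\in\X_k,\ \Ew(X)\le\eps\},
\]
where the infimum is over all certificates of size $m$. Define $\Bs_k(m,\eps)$ in
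the same way with $\Es$ in place of $\Ew$.

\begin{theorem}[optimal bounds for bounded loads]\label{thm:main}
For all $m\ge1$ and $0<\eps\le1$,
\begin{align}
\Bw_0(m,\eps)&\asymp\eps+\min\bigl\{\eps^{1/2},\,m^{-1/(d+2)}\bigr\},\label{eq:weak}\\
\Bs_0(m,\eps)&\asymp\eps+\eps^{1/2}\,m^{-1/(2d+2)}.\label{eq:strong}
\end{align}
\end{theorem}

\begin{theorem}[size of an efficient certificate]\label{thm:smooth}
For every even $k\ge0$, all $m\ge1$ and all $0<\eps\le1$,
\begin{equation}\label{eq:smooth}
c\Bigl(\eps+\min\bigl\{\eps^{\frac{2k+1}{2k+2}},\,
\eps^{\frac{k}{k+1}}m^{-\frac1{d+2}}\bigr\}\Bigr)
\le\Bw_k(m,\eps)\le C\bigl(\eps+m^{-\frac{k+1}{d+2}}\bigr).
\end{equation}
Consequently, if $K\ge1$ and $\eps\le cK^{-2k-2}$, then $\Bw_k(m,\eps)\le K\eps$
requires
\[
m\ge cK^{-d-2}\eps^{-(d+2)/(k+1)} .
\]
Conversely, $m\ge\eps^{-(d+2)/(k+1)}$ gives $\Bw_k(m,\eps)\le C\eps$.
\end{theorem}

The case $k=0$ of \eqref{eq:smooth} is \eqref{eq:weak}, so it suffices to prove
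\eqref{eq:strong} and \eqref{eq:smooth}. The lower bounds use only feasible
instances, on which projection onto the constraint has no effect. They apply in
particular to certificates valid for larger classes of coefficients, obstacles and
initial data.

\section{Lower bounds for feasible outputs}\label{sec:lower}

\subsection{Splicing two instances}
\begin{definition}[splicing family]
A splicing family of dimension $n$ is a family
\[
X(\xi,\xi')=X_0+Y_\xi+Z_{\xi'}\in\X_k,\qquad\xi,\xi'\in[-1,1]^n,
\]
in which $Y_\xi$ and $Z_{\xi'}$ are linear in their indices and are supported in
two fixed disjoint compact sets. A member is \emph{diagonal} if $\xi=\xi'$. It is
\emph{remote} if $|\xi-\xi'|^2\ge n$ in the Euclidean norm.
\end{definition}

\begin{lemma}[splicing]\label{lem:splice}
Let $\eta$ be a certificate of size $m$ for an arbitrary quantity $\err$. Every
splicing family of dimension $n\ge6m$ has a diagonal member $X$ and a remote
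member $X'$ with $\eta(X)\ge\err(X')$.
\end{lemma}
\begin{proof}
Identify the sphere $S^{2m}$ with the real polynomials of degree at most $2m$
whose coefficient vector has unit length. For $y\in S^{2m}$, let $s(y)$ be the
$(2m+1)$-th smallest of the numbers $|y(1)|,\dots,|y(n)|$. The function $s$ is
continuous and even, and it is positive because $y$ has at most $2m$ zeros. Hence
$\xi_j(y)=\clip(y(j)/s(y))$ defines a continuous odd map $S^{2m}\to[-1,1]^n$. At
least $n-2m$ coordinates of $\xi(y)$ equal $\pm1$.

Put $p_\xi=\mathsf p(X(\xi,\xi))$ and
$\Gamma(\xi)=(p_\xi,I(p_\xi,X(\xi,0)))\in\R^{2m}$. By the Borsuk--Ulam theorem,
every continuous map $S^{2m}\to\R^{2m}$ identifies two antipodal points. So
$\Gamma(\xi)=\Gamma(-\xi)$ for some $\xi=\xi(y)$. With $p=p_\xi=p_{-\xi}$, locality
gives
\[
I(p,X(-\xi,\xi))-I(p,X(\xi,\xi))=I(p,X(-\xi,0))-I(p,X(\xi,0))=0 .
\]
By \eqref{eq:valid}, $\eta(X(\xi,\xi))\ge\err(X(-\xi,\xi))$. The member
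$X(-\xi,\xi)$ is remote, since $|2\xi|^2\ge4(n-2m)\ge n$.
\end{proof}

It remains to find large families whose diagonal members are accurate and whose
remote members are not. Let $\mathbb S=\{1/(4N):N=1,2,\dots\}$ and
$Q_0=[\frac14,\frac34]^{1+d}$. Fix $\omega\in C_c^\infty(Q)$ with $0\le\omega\le1$
and $\omega=1$ on $Q_0$. Fix a nonzero bump
\[
b\in C_c^\infty\bigl((\tfrac13,\tfrac23)^{1+d}\bigr),\qquad
0\le b\le\tfrac12,\qquad|\Heat b|\le\tfrac13 .
\]
Finally, fix smooth $1$-periodic functions $\beta,\ell,\varphi,q:\R\to[0,1]$ such
that
\begin{equation}\label{eq:profiles}
\begin{aligned}
&\beta=1\text{ on }[\tfrac13,\tfrac23],\qquad
\ell=1\text{ on }[-\tfrac15,\tfrac15],\qquad\beta\ell=0,\\
&\varphi'=1\text{ and }q''=-1\text{ on }[\tfrac15,\tfrac45],\qquad q(0)=0 .
\end{aligned}
\end{equation}
Below, $\kappa>0$ is a small constant that depends only on these choices.

The instance $c\eps\,(0,\omega,-\nabla\omega,0)$ has exact solution zero, and each
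of $\norm{e_\sigma}$, $\norm{\nabla e}$, $\Ew$ and $\Es$ is a fixed positive
multiple of $\eps$. This gives the trivial bound
\begin{equation}\label{eq:trivial}
\Bw_k(m,\eps)\ge c\eps,\qquad\Bs_k(m,\eps)\ge c\eps .
\end{equation}

\subsection{Accuracy in the weak norm}
In the first family, the solution leaves the obstacle during time intervals of
length of order $r^2$. A state error of size $r^2$ then allows a spurious
multiplier of size one on these intervals. This multiplier absorbs changes of the
load, which therefore do not appear in the residual.

\begin{proposition}[first family]\label{prop:first}
Let $r,\rho\in\mathbb S$ and $r^2\le\rho\le r$. There is a splicing family of
feasible instances in $\X_k$, of dimension $n=2^{-d-1}r^{-d-2}$, such that
\begin{align*}
\Ew&\le C\rho^{k+1}&&\text{for diagonal members},\\
\norm{e_\sigma}=\norm{\nabla e}&\ge c\rho^kr-C\rho^{k+1}&&\text{for remote members}.
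\end{align*}
\end{proposition}
\begin{proof}
\emph{Step 1 (base instance).} Evaluate $\beta,\ell,\varphi$ and $\varphi'$ at
$t/r^2$, and put
\begin{equation}\label{eq:base}
\begin{aligned}
u_*&=\kappa r^2\omega\beta,&\lambda_*&=\tfrac12\ell,&f_*&=\Heat u_*-\lambda_*,\\
v&=u_*+\kappa r^2\omega\varphi,\quad&\tau&=-\nabla v,\quad&
\mu_*&=\lambda_*+\kappa\omega\varphi' .
\end{aligned}
\end{equation}
The pair $(u_*,\lambda_*)$ solves \eqref{eq:model} for the load $f_*$, and
$v\ge0$. For small $\kappa$ we have $|f_*|\le1$. We also have $\mu_*\ge0$, because
$\ell=1$ wherever $\varphi'<0$. The residuals are $S=0$ and
$R=-\kappa r^2\varphi\,\Heat\omega$.

\emph{Step 2 (perturbation).} The cube $Q_0$ consists of $n$ cells of the grid
$r^2\Z\times r\Z^d$. Let $(t^j,x^j)$ be their lower corners, and put
\[
w_\xi(t,x)=\kappa r^2\sum_{j=1}^n\xi_j\,
b\Bigl(\frac{t-t^j}{r^2},\frac{x-x^j}{r}\Bigr).
\]
Then $|w_\xi|\le\kappa r^2/2$ and $|\Heat w_\xi|\le\kappa/3$. The support of
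$w_\xi$ lies in
\[
D=Q_0\cap\{t/r^2\in[\tfrac13,\tfrac23]+\Z\},
\]
where $u_*=\kappa r^2$, $\lambda_*=0$ and $\mu_*=\kappa$.

Let $\psi_\xi$ be obtained from $\Heat w_\xi$ by averaging in $x_1$ over each
interval $(i\rho,(i+1)\rho)$, with the other variables fixed. Since $1/(4\rho)$ is
an integer, $\psi_\xi$ is also supported in $D$. Choose a smooth $1$-periodic
function $\chi$ with mean one, values in $[0,3]$ and support in $(0,\frac12)+\Z$.
Define
\[
\delta=\chi\Bigl(\frac{x_1}{\rho}\Bigr)\psi_\xi
-\chi\Bigl(\frac{x_1}{\rho}-\frac12\Bigr)\psi_{\xi'},\qquad
X(\xi,\xi')=(f_*+\delta,\ v,\ \tau,\ \mu_*-\delta).
\]
The two cutoffs have disjoint supports and vanish near $\rho\Z$. Hence $\delta$ is
smooth, $|\delta|\le\kappa$, and $\mu_*-\delta\ge0$. The residuals are those of
Step~1.

\emph{Step 3 (errors).} The function $\tilde u=u_*+w_\xi-w_{\xi'}$ is nonnegative,
and $\lambda_*\tilde u=0$. It is therefore the exact solution for the load
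$\tilde f=f_*+\Heat(w_\xi-w_{\xi'})$. The difference $f_*+\delta-\tilde f$ is
bounded by $C$ and has mean zero in $x_1$ on each interval $(i\rho,(i+1)\rho)$. By
Poincar\'e's inequality on these intervals, its $V^*$ norm is at most $C\rho$.
Moreover $\tilde u-v=w_\xi-w_{\xi'}-\kappa r^2\omega\varphi$, where $\varphi$
depends only on $t$. Lemma~\ref{lem:stab}(a) and $r^2\le\rho$ now give
\[
\norm{\nabla e-\nabla(w_\xi-w_{\xi'})}+\norm{e(1)}+\norm{R}\le C\rho,
\qquad e(0)=0,\qquad e_\sigma=-\nabla e .
\]
For diagonal members this shows $\Ew\le C\rho$. For remote members,
\[
\norm{\nabla(w_\xi-w_{\xi'})}^2
=\kappa^2r^{d+4}\norm{\nabla b}^2|\xi-\xi'|^2\ge cr^2,
\]
so $\norm{\nabla e}\ge cr-C\rho$.

\emph{Step 4 (normalization).} Since $\rho\le r$, the derivatives of $f_*+\delta$
with $2j+|\alpha|\le k$ are bounded by $C\rho^{-k}$. Multiplying all four
components by $\rho^k/C$ places the family in $\X_k$. Problem \eqref{eq:model} is
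positively homogeneous, so the errors are multiplied by the same factor.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:smooth}]
Choose $\rho\in\mathbb S$ with $\rho\asymp\eps^{1/(k+1)}$, small enough for the
diagonal bound of Proposition~\ref{prop:first} to be at most $\eps$. Let $r$ be the
largest element of $\mathbb S$ with $r^2\le\rho$ and $2^{-d-1}r^{-d-2}\ge6m$. Then
$r\asymp\min\{\rho^{1/2},m^{-1/(d+2)}\}$. If $r\ge\rho$, Lemma~\ref{lem:splice}
gives
\[
\Bw_k(m,\eps)\ge c\rho^kr-C\eps .
\]
If $r<\rho$, the same inequality is trivial, since $\rho^kr\le C\eps$. Combining it
with \eqref{eq:trivial} yields $\Bw_k(m,\eps)\ge c(\eps+\rho^kr)$, which is the
claim.
\end{proof}

\subsection{Accuracy in the strong norm}
In the second family, contact occurs on strips with spacing $r$, and the state lies
slightly above the obstacle there. This offset is harmless if it varies slowly from
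strip to strip. If its values on the even and odd strips are unrelated, the
gradient error is about $1/r$ times the offset.

\begin{proposition}[second family]\label{prop:second}
Let $r,h\in\mathbb S$ and $r\le h/3$. There is a splicing family of feasible
instances in $\X_0$, of dimension $n=(2h)^{-d-1}$, such that
\begin{align*}
\Es&\le Cr^2/h&&\text{for diagonal members},\\
\min\{\norm{e_\sigma},\norm{\nabla e}\}&\ge cr-Cr^2/h&&\text{for remote members}.
\end{align*}
All members satisfy $e(0)=0$, $|e|\le Cr^2$ and $|R|+|S|\le Cr^2/h$.
\end{proposition}
\begin{proof}
\emph{Step 1 (offsets).} Now evaluate the profiles \eqref{eq:profiles} at $x_1/r$,
and put $u_*=\kappa r^2\omega\beta$ and $\lambda_*=\frac12\ell$. Divide $Q_0$ into
$n$ cubes of side $h$ with lower corners $(t^j,x^j)$, and set
\begin{align*}
\tilde a_\xi(t,x)&=\sum_{j=1}^n(1+\xi_j)\,
b\Bigl(\frac{t-t^j}{h},\frac{x-x^j}{h}\Bigr),\\
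a_\xi(t,x)&=\kappa r^2\,\tilde a_\xi(t,x_1-r\varphi,x_2,\dots,x_d).
\end{align*}
The shift is at most $h/3$, so $a_\xi$ is supported in $Q_0$. The chain rule gives
\begin{equation}\label{eq:offset}
0\le a_\xi\le\kappa r^2\omega,\qquad
|\partial_ta_\xi|+|\nabla a_\xi|\le Cr^2/h,\qquad
|\Heat u_*|+|\Heat(\beta a_\xi)|\le C_1\kappa,
\end{equation}
with $C_1$ independent of $\kappa$. We require
$C_1\kappa(1+\norm{q''}_\infty)\le\frac12$. The purpose of the shift is that
$\partial_{x_1}a_\xi=0$ wherever $\varphi'=1$.

\emph{Step 2 (instances).} Let
$\Sigma_1=\{x_1/r\in(-\frac12,\frac12)+2\Z\}$ and
$\Sigma_2=\{x_1/r\in(\frac12,\frac32)+2\Z\}$. Put $a=a_\xi$ on $\Sigma_1$ and
$a=a_{\xi'}$ on $\Sigma_2$, and take derivatives of $a$ separately on these two
sets. Choose a smooth function $\zeta(x_1)\in[0,1]$ that vanishes near the
interfaces $x_1/r\in\frac12+\Z$ and equals one outside
\[
\Sigma_0=\{\operatorname{dist}(x_1/r,\tfrac12+\Z)\le r^4\}.
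\]
The set $\Sigma_0\cap Q$ has measure $2r^4$. In a neighbourhood of $\Sigma_0$ we
have $\beta=1$ and $\partial_{x_1}(\beta a)=0$. Define $X(\xi,\xi')$ by
\[
\begin{aligned}
f&=\Heat u_*-\lambda_*-\zeta\,\Heat(\beta a),\qquad&v&=u_*+\zeta(1-\beta)a,\\
\tau&=-\nabla u_*+\zeta\,\nabla(\beta a),&\mu&=\lambda_* .
\end{aligned}
\]
These functions are smooth, $|f|\le1$ and $v\ge0$. They are affine in
$(\xi,\xi')$, and the two parameters act on the disjoint compact sets
$\overline Q\cap\Sigma_i\cap\operatorname{supp}\zeta$, $i=1,2$. So they form a
splicing family. In $\nabla v$ and $\dv\tau$, the derivative $\zeta'$ is
multiplied by $1-\beta$ or by $\partial_{x_1}(\beta a)$, and therefore drops out.
It follows that $S=\zeta\nabla a$ and $R=-\zeta\partial_ta$. Both are bounded by
$Cr^2/h$.

\emph{Step 3 (diagonal members).} Here $a=a_\xi$ is smooth. The function
$\tilde u=u_*-\beta a=\beta(\kappa r^2\omega-a)$ is nonnegative and
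$\lambda_*\tilde u=0$. Hence $(\tilde u,\lambda_*)$ solves \eqref{eq:model} for
$\tilde f=\Heat\tilde u-\lambda_*$. The functions $f-\tilde f$,
$\tau+\nabla\tilde u$ and $\dv(\tau+\nabla\tilde u)$ are bounded by $C$ and vanish
outside $\Sigma_0$. Their $L^2$ norms are thus at most $Cr^2$. Since
$|\lambda-\lambda_*|\le1$, Lemma~\ref{lem:stab}(c) gives
$\norm{\lambda-\lambda_*}\le Cr^2$. By \eqref{eq:maxreg},
\[
\norm{u-\tilde u}_{H^1(Q)}+\norm{\Delta(u-\tilde u)}\le Cr^2 .
\]
Finally $v-\tilde u=a$, so $\Es\le\norm{a}_{H^1(Q)}+Cr^2\le Cr^2/h$.

\emph{Step 4 (a barrier).} For any member, let $y=C_1\kappa r^2q\ge0$. Where
$x_1/r\in[\frac15,\frac45]+\Z$, we have $\Heat y=C_1\kappa\ge f$ by
\eqref{eq:offset}. Elsewhere $\ell=1$, and
\[
\Heat y\ge-C_1\kappa\norm{q''}_\infty\ge C_1\kappa-\tfrac12\ge f .
\]
Lemma~\ref{lem:stab}(b) gives $0\le u\le y$. Hence $|e|\le Cr^2$, and $u=0$ on the
planes $x_1=ir$, $i=0,\dots,1/r$. On these planes $\beta=0$ and $\zeta=1$.
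Therefore $e=-a_\xi$ there for even $i$, and $e=-a_{\xi'}$ for odd $i$.

\emph{Step 5 (remote members).} Let $x_1\in(ir,(i+1)r)$, and compare the values of
$e$ on the two adjacent planes. Since $\tilde a_\xi$ and $\tilde a_{\xi'}$ have
gradients bounded by $C/h$, we get, almost everywhere,
\[
\kappa r^2\,|\tilde a_\xi-\tilde a_{\xi'}|(t,x)
\le\int_{ir}^{(i+1)r}|\partial_{x_1}e(t,s,x_2,\dots,x_d)|\,\mathrm ds+Cr^3/h .
\]
Taking $L^2(Q)$ norms and using the Cauchy--Schwarz inequality gives
\[
\kappa r^2\norm{\tilde a_\xi-\tilde a_{\xi'}}\le r\norm{\nabla e}+Cr^3/h .
\]
For remote members,
$\norm{\tilde a_\xi-\tilde a_{\xi'}}^2=h^{d+1}\norm{b}^2|\xi-\xi'|^2\ge c$. Thus
$\norm{\nabla e}\ge cr-Cr^2/h$. The bound for $e_\sigma=-\nabla e-S$ follows.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:strong}]
Let $h$ be the largest element of $\mathbb S$ with $(2h)^{-d-1}\ge6m$, so that
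$h\asymp m^{-1/(d+1)}$. We must show
$\Bs_0(m,\eps)\ge c(\eps+\sqrt{\eps h})$. For $\eps>h$ this follows from
\eqref{eq:trivial}. For $\eps\le h$, choose $r\in\mathbb S$ with
$r\asymp\sqrt{\eps h}$, small enough that $r\le h/3$ and that diagonal members have
$\Es\le\eps$. Lemma~\ref{lem:splice} and Proposition~\ref{prop:second} give
$\Bs_0(m,\eps)\ge cr-C\eps$. Now combine this with \eqref{eq:trivial}.
\end{proof}

\begin{corollary}[the multiplier]\label{cor:multiplier}
There is $c=c(d)>0$ with the following property. For every certificate $\eta$ of
finite size on $\X_0$ for $\err=\norm{\lambda-\mu}_{L^1(Q)}$, and every $\eps>0$,
some feasible instance has $\Es(X)\le\eps$ and $\eta(X)\ge c$.
\end{corollary}
\begin{proof}
Choose $h$ as in the preceding proof and let $r\to0$. Diagonal members of the
second family then have $\Es\le\eps$. For remote members and small $r/h$,
\eqref{eq:identity} and Proposition~\ref{prop:second} give
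\[
cr^2\le\norm{\nabla e}^2\le Cr^4/h^2+Cr^2\norm{\lambda-\mu}_{L^1(Q)} .
\]
Hence $\norm{\lambda-\mu}_{L^1(Q)}\ge c$, and Lemma~\ref{lem:splice} applies.
\end{proof}

\begin{remark}[neural triples]\label{rem:neural}
Suppose that $F$ is real-valued and continuous. Then the lower bounds persist if
validity is required, and the supremum is taken, only for the neural triples
$(BN_\theta,S_\phi,M_\psi^2)$ of \cite{Dam}. Here $B$ is the polynomial mask and
$N_\theta,S_\phi,M_\psi$ are $\tanh$ networks of unrestricted size. Indeed, all our
instances have $v\in C_c^\infty(Q)$, so $v/B$, $\tau$ and $\sqrt{\mu+s}$ are smooth
for $s>0$. Networks are dense in $C^j(\overline Q)$ for every $j$
\cite[Thm.~3]{Hornik}. Each of our instances is therefore a $C^\infty$ limit of
neural instances with the same load. Validity passes to this limit, and $\eta$,
$\Ew$ and $\Es$ converge. It remains to apply the proofs with $\eps/2$.
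\end{remark}

\begin{remark}[discontinuous selection]\label{rem:bits}
A training procedure need not be continuous. Suppose instead that $\mathsf p$ is
arbitrary but takes at most $2^m$ values. Allow any number of integrals of
nonnegative pointwise densities, and let $F(p,\cdot)$ be nondecreasing and
subadditive, for example the square root of a weighted sum. Then
Lemma~\ref{lem:splice} holds with $2\eta(X)\ge\err(X')$, and all the lower bounds
follow as before.

To see this, note that at least $2^{n-m}$ vectors $\xi\in\{\pm1\}^n$ share one
value $p=\mathsf p(X(\xi,\xi))$. By Hoeffding's inequality, a Hamming ball of
radius $n/4$ has at most $2^n\exp(-n/8)<2^{n-m}$ points. So two of these vectors
satisfy $|\xi-\xi'|^2\ge n$. Near each point, $X(\xi,\xi')$ coincides with
$X(\xi,\xi)$ or with $X(\xi',\xi')$. Hence
$I(p,X(\xi,\xi'))\le I(p,X(\xi,\xi))+I(p,X(\xi',\xi'))$ componentwise, and
$\err(X(\xi,\xi'))\le\eta(X(\xi,\xi))+\eta(X(\xi',\xi'))$.
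\end{remark}

\section{Attainability}\label{sec:upper}

The three certificates constructed here bound $\Ew$, and hence also the flux and
gradient errors. None of them depends on $\eps$.

\subsection{An exact-penalty majorant}
Instead of projecting the state, we charge its penetration with the weight $f^-$.
This is the classical exact penalty for obstacle problems; see, for example,
\cite{TSFO}. Put
\[
\mathcal M(X)=3\mathcal L(X)+4(\mu,v)+4(f^-,v^-).
\]
This is a single continuous local functional.

\begin{proposition}[size one]\label{prop:penalty}
On $\X_0$ we have $\Ew^2\le\mathcal M\le C(\Ew^2+\Ew)$. The first inequality also
holds if $\mu\ge0$ is merely in $L^2(Q)$. In particular,
$\Bw_k(m,\eps)\le C\eps^{1/2}$ for $m\ge1$ and $\eps\le1$.
\end{proposition}
\begin{proof}
Since $\lambda u=0$, $\mu u\ge0$ and $0\le\lambda\le f^-$, we have
$(\lambda-\mu,e)\le(\mu,v)+(f^-,v^-)$. Friedrichs' inequality gives
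$2(R,e)\le2\pi^{-2}\norm{R}^2+\frac12\norm{\nabla e}^2$. Insert both bounds into
\eqref{eq:identity}, absorb the gradient term, multiply by two and add
$\norm{e(0)}^2+\norm{R}^2$. This proves $\Ew^2\le\mathcal M$.

For the converse, $v^-\le|e|$ gives $(f^-,v^-)\le C\Ew$. Next write
\[
(\mu,v)=(\mu-\lambda,u)+(\lambda-\mu,e)-(\lambda,e).
\]
The last term is at most $C\Ew$, and the middle one is at most $C\Ew^2$ by
\eqref{eq:identity}. By \eqref{eq:graph} and integration by parts,
\[
(\mu-\lambda,u)=(R,u)+(e,\partial_tu)-(e(1),u(1))+(e_\sigma,\nabla u).
\]
This is at most $C\Ew$, because $\norm{u}_{H^1(Q)}\le C$ by \eqref{eq:maxreg}.
\end{proof}

\subsection{Solving from moments of the load}
Let $1/h$ be an integer. Let $\Pi$ be the $L^2$ projection onto the functions that
are polynomials of degree at most $k+2$ on each cell of the grid
$h^2\Z\times h\Z^d$. Its rank is $Ch^{-d-2}$.

\begin{lemma}[projected load]\label{lem:moments}
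Let $f$ be the load of an instance in $\X_k$, and let $\tilde u$ solve
\eqref{eq:model} for $\Pi f$. Then
$\norm{\nabla(u-\tilde u)}+\norm{(u-\tilde u)(1)}\le Ch^{k+1}$.
\end{lemma}
\begin{proof}
Put $\delta=f-\Pi f$. On each cell, expand $f$ in time with a remainder of order
$k/2$. Then expand each coefficient $\partial_t^jf$ in space with a remainder of
order $k-2j$. All remainders are at most $Ch^k$. Since $\Pi$ is uniformly bounded
on $L^\infty$, we obtain $\norm{\delta}_\infty\le Ch^k$.

Let $\Heat\gamma=\delta$, with zero initial and lateral values. Extend $\delta$ by
odd reflections in space, and by zero for $t\notin(0,1)$. Then $\gamma=G*\delta$,
where $G$ is the heat kernel on $\R^{1+d}$, and $\delta$ is orthogonal to quadratic
polynomials on every cell. With $\varrho=|t|^{1/2}+|x|$, we have
$|\partial_t^j\partial_x^\alpha G|\le C\varrho^{-d-2j-|\alpha|}$ for
$j+|\alpha|\le3$. On a cell at parabolic distance $\varrho\ge Ch$ from the
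singularity, $G$ therefore differs from its quadratic Taylor polynomial by at most
$Ch^3\varrho^{-d-3}$. The remaining cells span a time interval of length $Ch^2$,
and $\int G\,\mathrm dx\le1$. Thus
\[
\norm{\gamma}_\infty\le C\norm{\delta}_\infty
\Bigl(h^2+h^3\int_h^\infty\varrho^{-d-3}\varrho^{d+1}\,\mathrm d\varrho\Bigr)
\le Ch^{k+2}.
\]
Lemma~\ref{lem:stab}(b) gives $\tilde u\le u-\gamma+\norm{\gamma}_\infty$ and
$u\le\tilde u+\gamma+\norm{\gamma}_\infty$. So $|u-\tilde u|\le Ch^{k+2}$ and
$(\delta,u-\tilde u)\le Ch^{2k+2}$. Lemma~\ref{lem:stab}(a) finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in \eqref{eq:smooth} and \eqref{eq:weak}]
Let the parameter $p$ be the coefficient vector of a function $f_p$ in the range of
$\Pi$, and let $u_p$ be the corresponding solution. As functionals take the
coefficients of $\Pi f$, which are linear integrals, together with
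\[
\mathcal D(p,X)=\norm{\nabla(u_p-v)}^2+\norm{v(0)}^2+\norm{(u_p-v)(1)}^2
+\norm{\nabla u_p+\tau}^2+\norm{R}^2 .
\]
They are local in $X$, and jointly continuous by Lemma~\ref{lem:stab}(a). The
triangle inequality and Lemmas~\ref{lem:moments} and~\ref{lem:stab}(a) give a
constant $C_2$ with
\[
|\Ew-\mathcal D^{1/2}|\le C_2\bigl(h^{k+1}+\norm{\Pi f-f_p}\bigr).
\]
Hence $F=\mathcal D^{1/2}+C_2(h^{k+1}+\norm{\Pi f-f_p})$ satisfies
\eqref{eq:valid}. The selector $f_p=\Pi f$ gives $\eta\le\Ew+2C_2h^{k+1}$. If $m$
exceeds a constant, the size is at most $m$ for some $h\asymp m^{-1/(d+2)}$, and
\eqref{eq:smooth} follows. For smaller $m$ it follows from
Proposition~\ref{prop:penalty}. For $k=0$, the better of the two certificates gives
the upper bound in \eqref{eq:weak}.
\end{proof}

\subsection{A majorant with a corrector}
Under strong accuracy, it suffices to subtract the slowly varying part of the error
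before testing complementarity. Let $N=\lfloor m^{1/(d+1)}\rfloor$, and let $W_N$
be the span of the $N^{d+1}\le m$ functions
\[
\cos(\pi j_0t)\prod_{i=1}^d\sin(\pi j_ix_i),\qquad0\le j_0<N,\quad1\le j_i\le N .
\]
For $y\in\R$ and $w\in W_N$, define
\begin{align*}
\Psi(y)&=\min_{\nu\ge0}\bigl\{(\mu-\nu)^2+\nu y^+\bigr\}+f^-y^-,\\
J(w,X)&=\mathcal L(X)+\norm{w}_{H^1(Q)}^2+\int_Q\Psi(v+w).
\end{align*}
The functional $J$ is jointly continuous, and it is local in $X$.

\begin{proposition}[corrected majorant]\label{prop:corrector}
On $\X_0$ we have $\Ew^2\le CJ(w,X)$ for every $w\in W_N$. The function
$J(\cdot,X)$ is strongly convex, its minimizer depends continuously on $X$, and
\[
\min_{w\in W_N}J(w,X)\le C\bigl(\Es^2+\Es/N\bigr).
\]
\end{proposition}
\begin{proof}
\emph{Step 1 (validity).} Let $y=v+w$. The minimum in $\Psi(y)$ is attained at
$\nu=(\mu-y^+/2)^+$. Replacing $(v,\tau,\mu)$ by $(y,\tau,\nu)$ changes $\Ew$ and
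$\mathcal L^{1/2}$ by at most
$C(\norm{w}_{H^1(Q)}+\norm{\mu-\nu})\le CJ^{1/2}$. Also
$(\nu,y)+(f^-,y^-)\le J$. The first inequality of Proposition~\ref{prop:penalty},
applied to the new triple, gives $\Ew^2\le CJ$.

\emph{Step 2 (selection).} The derivative of $\Psi(y)+y^2/4$ equals $y/2-f^-$ for
$y<0$ and $\max\{\mu,y/2\}$ for $y>0$. It is nondecreasing, so this function is
convex. The term $\norm{w}_{H^1(Q)}^2$ therefore makes $J(\cdot,X)$ strongly
convex. If $X_i\to X$, the minimizers satisfy $\norm{w_i}^2\le J(0,X_i)$ and are
bounded. Each of their limit points minimizes $J(\cdot,X)$, so uniqueness gives
convergence.

\emph{Step 3 (size of the minimum).} Let $w$ be the $L^2$ projection of
$e\in V\cap H^1(Q)$ onto $W_N$. Parseval's identity gives
$\norm{w}_{H^1(Q)}\le\norm{e}_{H^1(Q)}$ and
$\norm{e-w}\le\norm{e}_{H^1(Q)}/(\pi N)$. Take $\nu=\lambda$ in the definition of
$\Psi$. Since $v+w=u+(w-e)$, $u\ge0$, $\lambda u=0$ and $\lambda\le f^-\le1$, we
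get
\[
\Psi(v+w)\le(\mu-\lambda)^2+2|e-w| .
\]
Integrating and using $\mathcal L\le C\Es^2$ proves the estimate.
\end{proof}

Take the coefficients of $w$ as parameters, the minimizer as selector, and
$F=(CJ)^{1/2}$. This certificate proves the upper bound in \eqref{eq:strong}, and
completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:smooth}.

\subsection{How sharp is the direct certificate?}
Let $\widehat R$ and $\widehat S$ be the residuals of the projected triple
$(v^+,\tau,\mu)$, and let $c_F\le1/\pi$ be the Friedrichs constant of $\Omega$. In
our setting the flux bound of \cite{Dam} reads
\[
\norm{e_\sigma}^2\le\eta_{\rm dir}^2
:=\norm{\widehat S}^2+\norm{v^+(0)}^2+2(\mu,v^+)+c_F^2\norm{\widehat R}^2 .
\]
The map $v\mapsto v^+$ is continuous on $H^1(Q)$, so $\eta_{\rm dir}$ is a
certificate of size one.

\begin{proposition}[the direct certificate]\label{prop:direct}
Let $0<\eps\le1$, and let $E$ be $\Ew$ or $\Es$. The supremum of $\eta_{\rm dir}$
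over the feasible instances in $\X_0$ with $E\le\eps$ is of order $\eps^{1/2}$. If
infeasible instances are included, the supremum is at least a constant $c>0$
independent of $\eps$.
\end{proposition}
\begin{proof}
On feasible instances $\eta_{\rm dir}^2\le\mathcal M$, so
Proposition~\ref{prop:penalty} gives the upper bound. The lower bound is the case
$m=1$ of Section~\ref{sec:lower}. For the second claim, use \eqref{eq:base} and
take
\[
X=(f_*,\ u_*-\kappa r^2\omega,\ -\nabla u_*,\ \lambda_*).
\]
The flux and the multiplier are exact, and
$\Es=\kappa r^2\norm{\omega}_{H^1(Q)}\to0$ as $r\to0$. However $v^+=0$, so
$\widehat R=\partial_tu_*$. On $Q_0$ this equals $\kappa\beta'(t/r^2)$, whose
$L^2(Q_0)$ norm is positive and independent of $r\in\mathbb S$.
\end{proof}

The consistency lemma of \cite{Dam} concerns a fixed load. The example shows that
it admits no rate that is uniform over bounded loads. The cellwise upper sums of
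\cite{Dam} dominate the integrals in $\eta_{\rm dir}$, so both lower bounds also
hold for them, on every partition and with every valid enclosure.

\section{Conclusions}\label{sec:conclusions}
For bounded loads and feasible states, the direct certificate returns the square
root of the error in the worst case, and no certificate of fixed size has a better
order. Under weak-norm accuracy, further integrals improve the order only once they
suffice to compute the solution more accurately than the square root. Under strong
accuracy, a corrector gives a gradual improvement at the optimal rate. Bounded
effectivity in the weak norm needs a size that grows as a power of $1/\eps$ in each
class $\X_k$, whereas size one suffices for the heat equation.

\paragraph{Limitations.} The results are worst-case statements over classes of
loads, and the hard loads oscillate on scales tied to $\eps$. They do not predict
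the effectivity on a particular benchmark. Some uniformity in the load is needed
for any lower bound, since for one known solution the squared flux error is itself
a single integral. Size counts integrals and parameters, not arithmetic operations.
The upper bounds are proved only for the model problem \eqref{eq:model}.
Corollary~\ref{cor:multiplier} concerns $\X_0$, and does not exclude multiplier
bounds for smoother loads.

\paragraph{Outlook.} For $k>0$, the two sides of \eqref{eq:smooth} identify the
size needed for bounded effectivity, but they do not match below that size. The
optimal exponent of a fixed-size certificate for smooth loads is left open. So is
the size of randomized certificates that may fail with small probability, to which
the splicing argument does not apply.

\end{document}
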